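# Projected Boosting without Edge Transfer: A One-Chord Proof of the Exponential Loss Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost reduces the exponential loss at a rate set by the edges of its weak learners. Asiaee and Aryan (2026) showed that this survives when the learners are trained on a fair projection $w^t$ of the exponential weights $q^t$, provided each edge is discounted by $\delta_t=\sqrt{\mathrm{KL}(w^t\|q^t)/2}$. Their proof moves the edge from $w^t$ to $q^t$ through total variation and Pinsker's inequality, and then runs the AdaBoost analysis. We prove the same theorem in a single stage. As a function of the step size, the logarithm of the loss minus a quadratic is concave. Jensen's inequality bounds this function from below at a backward step, and concavity then bounds it from above at a forward step. The estimate takes three displayed lines and uses only Jensen's inequality and elementary calculus.

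## 1. Introduction

The classical guarantee for AdaBoost measures each weak learner's edge under the exponential weights of the current ensemble (Freund & Schapire, 1997). A fairness constraint may force the learner to train on different weights, and its edge there need not be its edge under the exponential weights.

Asiaee and Aryan (2026) address this for their algorithm FairProj. Their main theorem states that

$$L_{\exp}(f_T)\le n\exp\Big(-2\sum_{t=1}^T(\gamma_t^{(w)}-\delta_t)^2\Big)$$

whenever every training edge $\gamma_t^{(w)}$ exceeds the fairness cost $\delta_t$. Their proof has two stages, each with its own analytic inequality. The first bounds the edge under $q^t$ by citing Pinsker's inequality. The second evaluates the one-round loss ratio in terms of that edge and applies $\sqrt{1-x}\le e^{-x/2}$.

**Our approach.** The edge under $q^t$ does not appear in the bound, and we never estimate it. We study the loss along the line $f_{t-1}+\alpha h_t$, including negative values of $\alpha$:

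1. The logarithm of the loss, minus $\alpha^2/2$, is concave in $\alpha$.
2. If $h_t$ does well under a distribution close to $q^t$, then *subtracting* a suitable multiple of $h_t$ raises the loss.
3. By concavity, *adding* a suitable multiple of $h_t$ lowers the loss.

**Contributions.**

1. **A direct step bound.** Lemma 5.1 bounds the loss after any positive step in terms of $\gamma_t^{(w)}$ and $\delta_t$ alone.
2. **A self-contained proof of the full theorem.** Theorem 5.2 follows by substituting one step size. The proof needs no total variation distance, Pinsker inequality, edge transfer lemma, closed form for the optimal loss ratio, or estimate of that closed form.

**What this paper does *not* claim.** The algorithm and the theorem are due to Asiaee and Aryan, and the estimates in items 1 and 2 of our approach are classical. The contribution is to join these estimates by a chord, so that they prove the whole theorem.

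## 2. Related Work

**Boosting as optimization.** Freund and Schapire (1997) proved the training error bound in the case $w^t=q^t$. Schapire and Singer (1999) wrote the loss as a product of one-round ratios and derived the AdaBoost coefficient as the minimizer of each ratio. We use both observations. Bounding a boosting step through the smoothness of a potential is also established practice; see Shalev-Shwartz and Singer (2010). Such arguments start from the slope of the potential at the current ensemble, whereas ours starts from its value at a backward step.

**Relative entropy in boosting.** Kivinen and Warmuth (1999) identified the AdaBoost update as an entropy projection. Da Cunha, Høgsgaard and Larsen (2024) used the Gibbs variational inequality to control sampling from outdated weights in parallel boosting. The closest work is Asiaee and Aryan (2026), whose proof is the only earlier one of Theorem 5.2 that we know.

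**Change of measure and Pinsker's inequality.** Our inequality (3) is the second-derivative estimate behind the lemma of Hoeffding (1963). Our inequality (4) is the easy direction of the Gibbs variational principle (Donsker & Varadhan, 1975). Pairing such estimates to compare expectations is the transportation argument of Bobkov and Götze (1999), and it gives a standard proof of Pinsker's inequality (Boucheron, Lugosi & Massart, 2013, Chapter 4). We borrow this pairing and apply it to the loss itself. Both estimates are proved below.

## 3. Preliminaries

### 3.1 Problem Setup

The sample consists of points $x_1,\dots,x_n$ with labels $y_i\in\{-1,+1\}$. The exponential loss of a real-valued function $f$ is $L_{\exp}(f)=\sum_i e^{-y_if(x_i)}$. We write $\Delta_n$ for the probability simplex and $\mathrm{KL}(w\|q)=\sum_{i:w_i>0}w_i\ln(w_i/q_i)$.

### 3.2 Fairness Constraints

Vectors $g_1,\dots,g_K\in\mathbb R^n$ and a slack $\epsilon>0$ specify the admissible training distributions,

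$$\mathcal C_\epsilon=\{w\in\Delta_n:\ |\langle w,g_k\rangle|\le\epsilon\ \text{ for all }k\}.$$

This set must be nonempty for the algorithm to be defined.

## 4. Method: FairProj as a Line Search

### 4.1 The FairProj Algorithm

The algorithm of Asiaee and Aryan starts from $f_0\equiv0$. Round $t$ proceeds as follows.

1. **Weight.** Put $q_i^t=e^{-y_if_{t-1}(x_i)}/L_{\exp}(f_{t-1})$.
2. **Project.** Let $w^t$ minimize $\mathrm{KL}(w\|q^t)$ over $w\in\mathcal C_\epsilon$.
3. **Train.** Obtain a $\{-1,+1\}$-valued weak learner $h_t$ from the weights $w^t$.
4. **Test.** Put $\varepsilon_t=\sum_iq_i^t\mathbf 1[h_t(x_i)\ne y_i]$, and stop if $\varepsilon_t\ge\frac12$.
5. **Update.** Put $f_t=f_{t-1}+\alpha_th_t$, where $\alpha_t=\frac12\ln\frac{1-\varepsilon_t}{\varepsilon_t}$.

We take $\varepsilon_t>0$, so that $\alpha_t$ is finite. If $\varepsilon_t=0$ is allowed and read as an infinite final step, the loss becomes zero and the bounds are trivial.

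The *training edge* and the *fairness cost* of the round are

$$\gamma_t^{(w)}=\tfrac12\sum_iw_i^t\,y_ih_t(x_i),\qquad \delta_t=\sqrt{\mathrm{KL}(w^t\|q^t)/2}.$$

### 4.2 The Loss Along a Line

By the definition of $q^t$, a step of size $\alpha\in\mathbb R$ multiplies the loss by

$$Z_t(\alpha):=\frac{L_{\exp}(f_{t-1}+\alpha h_t)}{L_{\exp}(f_{t-1})}=\sum_iq_i^te^{-\alpha y_ih_t(x_i)}=(1-\varepsilon_t)e^{-\alpha}+\varepsilon_te^{\alpha}.\tag{1}$$

This function is convex, and its derivative vanishes when $e^{2\alpha}=(1-\varepsilon_t)/\varepsilon_t$. Hence $\alpha_t$ minimizes $Z_t$. We use nothing else about $\alpha_t$.

## 5. Theoretical Analysis

### 5.1 From a Backward Step to a Forward Step

**Lemma 5.1 (Step bound).** *Let $w,q\in\Delta_n$ with all $q_i>0$, and let $m\in[-1,1]^n$. Put $\gamma=\frac12\sum_iw_im_i$, $\delta=\sqrt{\mathrm{KL}(w\|q)/2}$ and $Z(\alpha)=\sum_iq_ie^{-\alpha m_i}$. Then for every $\alpha>0$,*

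$$\ln Z(\alpha)\le\frac{\alpha^2}{2}-2\alpha(\gamma-\delta).\tag{2}$$

*Proof.* The function $\psi(u)=\ln Z(u)-u^2/2$ vanishes at $0$. It is concave on $\mathbb R$, because $m_i^2\le1$ gives $Z''\le Z$ and hence

$$\psi''=Z''/Z-(Z'/Z)^2-1\le0.\tag{3}$$

For $s>0$, dropping any terms with $w_i=0$ and applying Jensen's inequality to the logarithm gives

$$\ln Z(-s)\ \ge\ \sum_{i:w_i>0}w_i\ln\frac{q_ie^{sm_i}}{w_i}\ =\ 2s\gamma-2\delta^2.\tag{4}$$

By concavity, the slope of $\psi$ over $[0,\alpha]$ is at most its slope over $[-s,0]$. Therefore

$$\frac{\psi(\alpha)}{\alpha}\ \le\ -\frac{\psi(-s)}{s}\ \le\ -2\gamma+\frac{2\delta^2}{s}+\frac s2.\tag{5}$$

As $s\downarrow2\delta$, the right side tends to $-2(\gamma-\delta)$, also when $\delta=0$. This is (2). ∎

### 5.2 Main Theorem: Exponential Loss Bound

**Theorem 5.2 (Asiaee & Aryan, 2026).** *If FairProj runs for $T$ rounds with $\gamma_t^{(w)}>\delta_t$ in each, then*

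$$\frac1n\sum_{i=1}^n\mathbf 1[\operatorname{sign}(f_T(x_i))\ne y_i]\ \le\ \frac{L_{\exp}(f_T)}{n}\ \le\ \exp\Big(-2\sum_{t=1}^T(\gamma_t^{(w)}-\delta_t)^2\Big).$$

*In addition, $|\langle w^t,g_k\rangle|\le\epsilon$ for every $k$ and $t$.*

*Proof.* Apply Lemma 5.1 to $w^t$ and $q^t$, with $m_i=y_ih_t(x_i)$ and $\alpha=2(\gamma_t^{(w)}-\delta_t)>0$. Since $\alpha_t$ minimizes $Z_t$,

$$\frac{L_{\exp}(f_t)}{L_{\exp}(f_{t-1})}=Z_t(\alpha_t)\le Z_t(\alpha)\le\exp\big(-2(\gamma_t^{(w)}-\delta_t)^2\big).$$

Multiplying over $t$ and using $L_{\exp}(f_0)=n$ gives the loss bound. Each misclassified point contributes at least $1$ to the loss, which gives the error bound. The last assertion holds because $w^t\in\mathcal C_\epsilon$. ∎

**Interpretation.** When $\delta>0$, the chord of $\psi$ from $-2\delta$ to $0$ has slope at most $-2(\gamma-\delta)$. A concave function lies below the extension of any chord, so $\psi$ keeps falling at least this fast to the right of $0$. Thus the fairness cost is half the length of the backward step, and the discounted edge is half the length of the forward step.

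The following remarks are consequences of the argument and are not needed for the proof.

**Remark 5.3 (No early termination).** If $\varepsilon_t\ge\frac12$, then (1) gives $Z_t(\alpha)\ge\cosh\alpha\ge1$ for all $\alpha>0$. If $\gamma_t^{(w)}>\delta_t$, Lemma 5.1 supplies an $\alpha>0$ with $Z_t(\alpha)<1$. So the stopping test cannot be triggered in a round that satisfies the hypothesis.

**Remark 5.4 (Other weights, learners and steps).** Lemma 5.1 allows arbitrary training distributions $w^t$ and weak learners with values in $[-1,1]$. In that generality, the explicit coefficients $\alpha_t=2\max\{\gamma_t^{(w)}-\delta_t,0\}$ give $L_{\exp}(f_T)\le n\exp(-\frac12\sum_t\alpha_t^2)$. Indeed, (2) covers the positive steps, and a zero step leaves the loss unchanged. The rate in Theorem 5.2 can therefore be reached without measuring any error under $q^t$.

**Remark 5.5 (Edge transfer as a by-product).** Dividing (2) by $2\alpha$ and letting $\alpha\downarrow0$ gives $\frac12\sum_i(w_i-q_i)m_i\le\delta$. For $m_i=y_ih_t(x_i)$, this is the edge transfer corollary of Asiaee and Aryan. For $m_i=\operatorname{sign}(w_i-q_i)$, it is Pinsker's inequality.

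## 6. Discussion and Limitations

**Comparison with the original proof.** Both proofs begin with the ratio (1) and end by multiplying over rounds. The table lists what lies between, with $\gamma_t^{(q)}=\frac12-\varepsilon_t$.

| Task | Asiaee and Aryan (2026) | This paper |
|---|---|---|
| Relate $w^t$ to $q^t$ | Bound $\lvert\gamma_t^{(w)}-\gamma_t^{(q)}\rvert$ by total variation, then cite Pinsker's inequality | Jensen's inequality (4) |
| Control the loss ratio | Evaluate $Z_t(\alpha_t)=\sqrt{1-4(\gamma_t^{(q)})^2}$, then apply $\sqrt{1-x}\le e^{-x/2}$ | Concavity (3) |
| Combine | Square and substitute the lower bound on $\gamma_t^{(q)}$ | Chord (5) and minimality of $\alpha_t$ |

**Where the saving comes from.** The original proof is short once Pinsker's inequality is granted, but that inequality is its hardest step and the source of the term $\delta_t$. One standard proof of it reduces to two-point distributions by data processing and then verifies a two-variable inequality by calculus (Cover & Thomas, 2006, Lemma 11.6.1). The other, recalled in Section 2, already uses (3), (4) and an optimization over $s$. So the work that the original route spends on Pinsker's inequality alone suffices for the entire one-round bound. The single curvature estimate (3) pays for both the change of distribution and the descent step.

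**Scope of the guarantee.** As in the original, the theorem concerns the training loss and the constraints on the training weights. It does not address test error or the fairness of the final predictions, and it certifies no progress in rounds with $\gamma_t^{(w)}\le\delta_t$.

## 7. Conclusion

The exponential loss bound for FairProj follows from evaluating one concave function at a backward step, at zero and at a forward step. This gives the theorem of Asiaee and Aryan with its original hypotheses and constants, and their edge transfer bound follows as a limiting case.
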